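\documentclass[11pt,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\etv}{\varepsilon_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}

\begin{document}

\title[A short convergence proof for sequential Langevin sampling]{A Short Convergence Proof for Score-based Sequential Langevin Sampling, with a Corrected Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the total variation bound for score-based sequential Langevin sampling (SSLS) of Ding, Duan, Jiao, Yang, Yuan and Zhang, after a necessary correction. The bound has four terms. We recover three of them under the original assumptions, with a better exponent for the score estimation error. The remaining term, which propagates the error of the previous step, is false as printed. Its exponent $\gamma$ is stated to exceed $3/4$, whereas a one-dimensional example rules out every $\gamma>1/4$ and shows that the constant cannot depend only on the stated parameters. We prove the corrected bound for every $\gamma<1/4$. The proof applies H\"older's inequality and hypercontractivity along the stationary Langevin diffusion, and needs no Fokker--Planck equation, differential inequality or truncation.
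\end{abstract}

\maketitle

\section{Introduction}

Data assimilation tracks the conditional law of a hidden state as noisy observations arrive. Score-based sequential Langevin sampling (SSLS), introduced by Ding et al.~\cite{Ding}, does this by learning the score of the predicted state and running Langevin Monte Carlo on the resulting posterior. Their main result~\cite[Theorem 3.11]{Ding} bounds the error of one update by a mixing term, a discretization error, a prior error and a score estimation error. Their assimilation bound~\cite[Theorem 3.15]{Ding} follows by iteration.

The proof in~\cite{Ding} is long for two reasons. It controls the $\chi^2$-divergence along the discretized chain by the interpolation method of~\cite{Vempala,Chewi,Lee}, which differentiates the divergence in time and estimates the resulting errors under a tilted measure. It then treats the prior error and the score error by two separate truncation arguments. One of these contains a miscalculation that affects the statement of the theorem.

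Our contributions are the following.
\begin{enumerate}[(i)]
\item We give a short proof of the posterior sampling bound with a corrected prior error (Theorem~\ref{thm:main}). The discretized chain is compared with the \emph{stationary} diffusion over one mixing time. Reversibility makes the likelihood ratio easy to bound, and hypercontractivity restores the integrability lost in H\"older's inequality. One algebraic identity then handles the prior and score errors together.
\item We show that the printed statement is false, so that it cannot be proved unchanged (Proposition~\ref{prop:false}). Our range of exponents is the best possible for a bound of this form, except perhaps for its endpoint.
\item We deduce the corresponding assimilation bound (Theorem~\ref{thm:assim}).
\end{enumerate}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and identify a distribution with its density. The relation $\lesssim$ hides an absolute constant, and $c_d$ is a constant depending only on $d$. We use $\|\mu-\pi\|_{\tv}=\frac12\int|\mu-\pi|\dd x$ and $\chi^2(\mu\|\pi)=\int(\mu/\pi)^2\dd\pi-1$. Numbered references to~\cite{Ding} are to its version of April 2026.

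\subsection{Organization}
Section~\ref{sec:method} recalls the algorithm and Section~\ref{sec:results} states the results. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Score-based Sequential Langevin Sampling}\label{sec:method}

Consider a hidden Markov chain in $\R^d$ with initial density $q_1$ and transition densities $\rho_k(x|x')$. Fix the observations, and let $g_k(x)$ be the likelihood of the $k$-th one. The posterior $\pi_k$ and the prediction density $q_{k+1}$ are given by
\[
\pi_k\propto g_kq_k,\qquad q_{k+1}(x)=\int\rho_k(x|x')\pi_k(x')\dd x'.
\]

\textbf{Prediction.} The algorithm holds an approximation $\wh\pi_k$ of $\pi_k$. It computes an estimate $\wh s_{k+1}$ of the score $\nabla\log\wh q_{k+1}$, where
\[
\wh q_1=q_1,\qquad \wh q_{k+1}(x)=\int\rho_k(x|x')\wh\pi_k(x')\dd x'.
\]

\textbf{Update.} Starting from $Z_0\sim\pi^0_{k+1}$, it runs
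\[
Z_{\ell+1}=Z_\ell+h(\nabla\log g_{k+1}+\wh s_{k+1})(Z_\ell)+\sqrt{2h}\,\xi_\ell,\qquad 0\le\ell<K,
\]
with independent standard Gaussian vectors $\xi_\ell$. The law of $Z_K$ is $\wh\pi_{k+1}$. We put $T=Kh$, $\etv^k=\|\pi_k-\wh\pi_k\|_{\tv}$ and $\etv^0=0$.

\section{Non-asymptotic Convergence Guarantees}\label{sec:results}

\subsection{Assumptions}
The assumptions are those of~\cite{Ding}. Each is imposed for all $k\ge1$.

\begin{assumption}[Lipschitz score]\label{a:lip}
The map $\nabla\log\pi_k$ is $\lambda$-Lipschitz.
\end{assumption}

\begin{assumption}[Log-Sobolev inequality]\label{a:lsi}
The posterior $\pi_k$ has mean zero, and $\operatorname{Ent}_{\pi_k}(f^2)\le2\CL\int|\nabla f|^2\dd\pi_k$ for all $f\in C_0^\infty(\R^d)$, where $\CL\ge1$.
\end{assumption}

\begin{assumption}[Boundedness and regularity]\label{a:bdd}
For some $B\ge1$, we have $\rho_k\le B$ and $\|\nabla_x\rho_k\|_\infty\le B$. Each of $\nabla\log q_k(x)$, $\nabla\log\wh q_k(x)$ and $\wh s_k(x)$ has norm at most $B(1+|x|)$.
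\end{assumption}

\begin{assumption}[Error of score matching]\label{a:sm}
For some $\Delta\in(0,1)$, we have $\int|\wh s_k-\nabla\log\wh q_k|^2\,\wh q_k\dd x\le\Delta^2$.
\end{assumption}

As in~\cite{Ding}, the condition number $\kappa$ and the initial discrepancy $\eta_\chi$ are numbers with
\begin{equation}\label{eq:kappa}
\frac{\sup g_k}{\int g_kq_k\dd x}\le\kappa,\qquad\chi^2(\pi_k^0\|\pi_k)\le\eta_\chi^2.
\end{equation}
The first inequality says that $\pi_k\le\kappa q_k$.

\subsection{Convergence analysis for posterior sampling}

\begin{theorem}[Error of posterior sampling]\label{thm:main}
Under Assumptions~\ref{a:lip}--\ref{a:sm}, for every $\gamma\in(0,1/4)$, $k\ge0$, $h>0$ and $T=Kh$,
\begin{align*}
(\etv^{k+1})^2&\lesssim
\underbrace{\exp\Big(-\frac{T}{5\CL}\Big)\eta_\chi^2}_{\text{mixing}}
+\underbrace{\frac{d\CL\lambda^2h}{(1-4\gamma)^2}}_{\text{discretization error}}
+\underbrace{C(\CL\eta_\chi+T)\CL^{1+d\gamma}(\kappa\etv^k)^{2\gamma}}_{\text{prior error}}\\
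&\quad+\underbrace{C(\CL\eta_\chi+T)\CL\min\{1,\kappa\Delta\}^{2\gamma}}_{\text{score estimation error}}.
\end{align*}
The constant $C$ depends only on $d$, $B$ and $\gamma$, and only on $d$ and $B$ when $\gamma\le1/5$.
\end{theorem}

The proof occupies Appendices~\ref{app:lmc} and~\ref{app:score}.

\textbf{Comparison with the printed bound.} For $h\lesssim(d\CL\lambda^2)^{-1}$, the assertion of~\cite[Theorem 3.11]{Ding} is
\begin{equation}\label{eq:printed}
\begin{aligned}
(\etv^{k+1})^2&\lesssim e^{-T/(5\CL)}\eta_\chi^2+d\CL\lambda^2h+C(\CL\eta_\chi+T)\CL^{1/4}(\etv^k)^{2\gamma}\\
&\quad+C'(\CL\eta_\chi+T)\CL(\kappa\Delta)^\alpha\log^{d+2}\frac{\CL}{\kappa\Delta},
\end{aligned}
\end{equation}
where $C,C'$ depend only on $d,B$, and
\[
\alpha=\frac1{2+16B\CL}\le\frac1{18},\qquad\gamma=\frac{1+96B\CL}{1+128B\CL}>\frac34.
\]
Take $\gamma=1/5$ in Theorem~\ref{thm:main}. The mixing and discretization terms are then those of~\eqref{eq:printed}. The score estimation error has exponent $2/5$ in place of $\alpha$, and no logarithm. The case $k=0$ gives the bound for the initial step~\cite[Theorem 3.13]{Ding} in full. Only the prior error is weaker than printed: it has a smaller exponent, a factor involving $\kappa$, and a larger power of $\CL$.

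The power of $\CL$ can be traded against the exponent. Suppose that $A:=\CL\eta_\chi+T\ge\CL$, as holds whenever $T\ge\CL$. Then $\min\{1,A\CL^{1+d\gamma}u\}\le Au^{1/(2+d\gamma)}$ for $u\ge0$. Since $\etv^{k+1}\le1$, the factor $\CL^{1+d\gamma}$ may be dropped if the exponent is divided by $2+d\gamma$. We turn next to the other two changes.

\subsection{Discussions on the prior error}

\begin{proposition}[Failure of the printed bound]\label{prop:false}
Let $d=\lambda=\CL=1$ and $B=3$. Fix any $\alpha>0$ and any values of the constants in~\eqref{eq:printed}. In each of the following cases,~\eqref{eq:printed} fails for some model satisfying Assumptions~\ref{a:lip}--\ref{a:sm}, with the same $h$, $T$ and $\Delta$ at all time steps and with $h$ arbitrarily small:
\begin{enumerate}[(i)]
\item $\gamma>1/2$ and $\kappa=\eta_\chi=1$;
\item $\gamma>1/4$, $\kappa=1$, and $\eta_\chi$ is unrestricted;
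\item $\gamma>0$, $\eta_\chi=1$, and $\kappa$ is unrestricted.
\end{enumerate}
In (i) and (ii), all the densities $q_k$ and $\pi_k$ are standard Gaussian.
\end{proposition}

The examples are constructed in Appendix~\ref{app:false}. They play no part in the proof of Theorem~\ref{thm:main}.

\textbf{Origin of the discrepancy.} The proof of~\cite[Proposition F.3]{Ding} uses a lower bound $q_{k+1}(x)\ge He^{-2B|x|^2}$. Up to constants depending on $d$ and $B$, it arrives at
\[
\inf_{R\ge1}\Big\{H^{-4}e^{8BR^2}(\etv^k)^2+\CL e^{-R^2/(16\CL)}\Big\}.
\]
For small $\etv^k$, balancing the two summands gives the order
\[
\CL^{1-\gamma_0}H^{-4\gamma_0}(\etv^k)^{2\gamma_0},\qquad\gamma_0=\frac1{1+128B\CL}.
\]
Thus the original argument supports the exponent $\gamma_0\le1/129$, with a factor comparable to $\CL$ and a constant depending on $H$. Our proof also improves on the bound in this form.

\begin{remark}[A prior error without $\kappa$]\label{rem:H}
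If $q_{k+1}(x)\ge He^{-2B|x|^2}$, then the prior error in Theorem~\ref{thm:main} with $\gamma=1/5$ may be replaced by
\[
C(\CL\eta_\chi+T)\CL\min\{1,\etv^k/H\}^{1/(20B\CL)}.
\]
This exponent exceeds $2\gamma_0$. The proof is at the end of Appendix~\ref{app:score}.
\end{remark}

\subsection{Convergence analysis for assimilation}
Theorem~\ref{thm:main} involves only the parameters of the current update, so these may vary with $k$.

\begin{theorem}[Error of assimilation]\label{thm:assim}
Under Assumptions~\ref{a:lip}--\ref{a:sm}, let $\gamma\in(0,1/4)$ and $\varepsilon\in(0,1)$. For a sufficiently small $c=c(d,B,\gamma)>0$, take $T\ge5\CL\log\frac{1+\eta_\chi^2}{c\varepsilon^2}$ and define
\[
\Lambda=c^{-1}(\CL\eta_\chi+T)\CL^{1+d\gamma}\kappa^{2\gamma},\qquad
\tau_{k+1}=\Lambda^{\frac{1-\gamma^k}{2(1-\gamma)}}\varepsilon^{\gamma^k}\quad(k\ge0).
\]
If the step size $h_k=T/K_k$ and the score matching error $\Delta_k$ of each update satisfy
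\[
h_k\le\frac{c\tau_k^2}{d\CL\lambda^2},\qquad(\kappa\Delta_k)^{2\gamma}\le\frac{c\tau_k^2}{(\CL\eta_\chi+T)\CL},
\]
then $\etv^k\le\tau_k$ for all $k\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:score}. This is the corrected form of~\cite[Theorem 3.15]{Ding}, whose printed exponent also fails (Remark~\ref{rem:assim}). It gives consistency on every finite horizon as $\varepsilon\to0$. Since $\Lambda\ge1$, the limit of $\tau_k$ as $k\to\infty$ carries no information about a total variation distance.

\section{Related work}\label{sec:related}

\subsection{Langevin Monte Carlo in R\'enyi divergence}

\textbf{Interpolation.} Vempala and Wibisono~\cite{Vempala} proved convergence in relative entropy under a log-Sobolev inequality. Chewi et al.~\cite[Theorem 4]{Chewi} extended their method to R\'enyi divergences. The $\chi^2$ version of that argument is used in~\cite{Lee} and in~\cite[Appendix E]{Ding}. It requires a Fokker--Planck equation with a conditional drift, a Fisher information bound, and the Donsker--Varadhan formula. Lemma~\ref{lem:chi} below is an estimate of the same kind. What we contribute there is the proof, which uses none of these tools.

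\textbf{Change of measure.} Girsanov's theorem was applied to Langevin Monte Carlo in~\cite{Dalalyan}, and in R\'enyi divergence in~\cite{Erdogdu} and~\cite[Section 5.2]{Chewi}. The Cauchy--Schwarz step in Lemma~\ref{lem:L} is standard and appears in the last of these. Those arguments compare the two processes over the entire run, so their bounds grow with $T$. They also need estimates for a process out of equilibrium. We restart the comparison from equilibrium on each block of time, which removes both difficulties.

\textbf{Reversibility and hypercontractivity.} Our bound on stationary increments is the forward--backward decomposition of Lyons and Zheng~\cite{Lyons}. The use of hypercontractivity to absorb a perturbation of a semigroup goes back to Nelson~\cite{Nelson}. Salez~\cite{Salez} recently showed that hypercontractivity at a single time implies entropy contraction for a kernel preserving $\pi$. Lemma~\ref{lem:chi} is similar in spirit, although the discretized kernel does not preserve $\pi$.

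\subsection{Sampling with an inexact score}
Lee, Lu and Tan~\cite{Lee} analyzed Langevin Monte Carlo with an $L^2$-accurate score from a warm start. The condition number $\kappa$ comes from~\cite{Purohit}, and the comparison~\eqref{eq:pinsker} with the exact-score chain is the one used in~\cite{Ding}. It is known from~\cite{Lee,Cao} that a score error in a region of small probability can trap the dynamics. Our counterexample uses this mechanism, and arranges for the mass trapped in one update to create the trap for the next.

\section{Conclusions}\label{sec:conclusion}

The convergence bound for SSLS follows from a likelihood ratio estimate at equilibrium, hypercontractivity, and an identity for the score error. With the prefactor $\CL\eta_\chi+T$, the error recursion holds for every $\gamma<1/4$ and for no $\gamma>1/4$. We have not settled the endpoint $\gamma=1/4$ or the best power of $\CL$ in the prior error.

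\appendix

\section*{Outline of Appendices}
\begin{enumerate}[(I)]
\item Appendix~\ref{app:lmc} treats Langevin Monte Carlo with the exact score.
\item Appendix~\ref{app:score} adds the prior and score errors, and proves Theorems~\ref{thm:main} and~\ref{thm:assim}.
\item Appendix~\ref{app:false} constructs the counterexamples.
\end{enumerate}

\section{Convergence of Langevin Monte Carlo}\label{app:lmc}

Fix an update and drop the index $k+1$. Write $b=\nabla\log\pi$ and $\mu=\pi^0$, and let $Q(x,\cdot)=\mathcal N(x+hb(x),2hI_d)$ be the exact-score kernel. Let
\[
\mathrm dX_t=b(X_t)\dd t+\sqrt2\dd W_t,\qquad X_0\sim\pi,
\]
be the stationary Langevin diffusion. It is reversible, and we denote its semigroup by $P_t$. The symbol $\|\cdot\|_m$ is the $L^m(\pi)$-norm of a function or the $L^m$-norm of a random variable. We use three classical facts, of which the first two follow from Assumption~\ref{a:lsi}.
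\begin{itemize}
\item \emph{Hypercontractivity} (\cite{Gross},~\cite[Section 5.2]{BGL}). If $1<u\le v$ and $v-1\le e^{2t/\CL}(u-1)$, then $\|P_tF\|_v\le\|F\|_u$.
\item \emph{Herbst's bound}~\cite[Section 5.4]{BGL}. For all $y\in\R^d$, $\int e^{y\cdot x}\dd\pi\le e^{\CL|y|^2/2}$. Expanding at $y=0$, and averaging over $y\sim\mathcal N(0,I_d/(2\CL))$, give respectively
\begin{equation}\label{eq:herbst}
\int|x|^2\dd\pi\le d\CL,\qquad\int e^{|x|^2/(4\CL)}\dd\pi\le2^{d/2}.
\end{equation}
\item \emph{Girsanov's theorem}~\cite[Section 3.5]{KS}. If $M_t=\int_0^t\vartheta_s\cdot\mathrm dW_s$ and $\E e^{\langle M\rangle_t/2}<\infty$, then $e^{M_t-\langle M\rangle_t/2}$ is a probability density. Under the new measure $X_0$ keeps its law, and $W-\int_0^\cdot\vartheta_s\dd s$ is a Brownian motion on $[0,t]$ independent of $X_0$.
\end{itemize}

Throughout this appendix, $p\ge4$ is fixed and
\begin{equation}\label{eq:step}
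\omega:=d\CL\lambda^2h\le\frac1{16p^2}.
\end{equation}

\begin{lemma}[Likelihood ratio]\label{lem:L}
For $t=\ell h\le2\CL$, there is a random variable $L_t\ge0$ such that $\|L_t\|_m\le e^{4m\omega}$ for $1\le m\le p$, and
\[
\int f\,Q^\ell F\dd\pi=\E[f(X_0)L_tF(X_t)]\qquad\text{for all }f,F\ge0.
\]
\end{lemma}

\begin{proof}
Let $\underline s=h\lfloor s/h\rfloor$, and set
\[
M_t=\frac1{\sqrt2}\int_0^t\big(b(X_{\underline s})-b(X_s)\big)\cdot\mathrm dW_s,\qquad L_t=e^{M_t-\langle M\rangle_t/2}.
\]
The vector $U=X_s-X_{\underline s}-\int_{\underline s}^sb(X_u)\dd u$ has law $\mathcal N(0,2(s-\underline s)I_d)$. By reversibility, so does $U'=X_{\underline s}-X_s-\int_{\underline s}^sb(X_u)\dd u$. Since $X_s-X_{\underline s}=(U-U')/2$, convexity gives
\[
\E e^{\beta|X_s-X_{\underline s}|^2}\le\E e^{\beta|U|^2}\le(1-4\beta h)^{-d/2}\qquad(0\le4\beta h<1).
\]
Take $\beta=m^2\lambda^2t$, so that $4\beta h\le8m^2\omega/d\le1/2$. By Assumption~\ref{a:lip} and Jensen's inequality in time,
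\[
\E e^{2m^2\langle M\rangle_t}\le\frac1t\int_0^t\E e^{\beta|X_s-X_{\underline s}|^2}\dd s\le\Big(1-\frac{8m^2\omega}d\Big)^{-d/2}\le e^{8m^2\omega}.
\]
In particular, Girsanov's theorem applies. Under the density $L_t$ the drift of $X$ is $b(X_{\underline s})$, so $X_0,X_h,\dots,X_t$ is a Markov chain with kernel $Q$ started from $\pi$. This proves the identity. By Cauchy--Schwarz,
\[
\E L_t^m\le\big(\E e^{2mM_t-2m^2\langle M\rangle_t}\big)^{1/2}\big(\E e^{2m^2\langle M\rangle_t}\big)^{1/2}\le e^{4m^2\omega},
\]
because a stochastic exponential has mean at most one.
\end{proof}

We divide the run into blocks of $n=\lfloor2\CL/h\rfloor$ steps. Integration by parts and~\eqref{eq:herbst} give $d=-\int x\cdot(b(x)-b(0))\dd\pi\le d\lambda\CL$. Hence $h\le\omega\CL$, and $\frac32\CL\le nh\le2\CL$.

\begin{lemma}[Contraction over blocks]\label{lem:chi}
The density $f_j$ of $\mu Q^{jn}$ with respect to $\pi$ satisfies
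\begin{equation}\label{eq:chi}
\|f_j\|_2^2\le e^{96\omega}\big(1+(2/3)^j\eta_\chi^2\big).
\end{equation}
Moreover, $\|\mu Q^K-\pi\|_{\tv}^2\lesssim e^{-T/(5\CL)}\eta_\chi^2+\omega$ for every $K$.
\end{lemma}

\begin{proof}
Let $t=nh$. Since $e^{2t/\CL}\ge e^3>16$, the operator $P_t$ is a contraction from $L^{3/2}(\pi)$ to $L^9(\pi)$. For $F\ge0$, Lemma~\ref{lem:L} and two applications of H\"older's inequality give
\begin{align*}
\int f_{j+1}F\dd\pi&\le\|L_t\|_4\Big(\int f_j^{4/3}P_t(F^{4/3})\dd\pi\Big)^{3/4}\\
&\le e^{16\omega}\Big(\|f_j^{4/3}\|_{9/8}\,\|F^{4/3}\|_{3/2}\Big)^{3/4}=e^{16\omega}\|f_j\|_{3/2}\|F\|_2.
\end{align*}
As $\int f_j\dd\pi=1$, Cauchy--Schwarz gives $\int f_j^{3/2}\dd\pi\le\|f_j\|_2$. Therefore
\[
\|f_{j+1}\|_2\le e^{16\omega}\|f_j\|_2^{2/3}.
\]
Iterating, we get $\|f_j\|_2^2\le e^{96\omega}(1+\eta_\chi^2)^{(2/3)^j}$, and~\eqref{eq:chi} follows by concavity.

Write $K=jn+r$ with $0\le r<n$. Since $Q^r$ contracts total variation,
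\begin{align*}
2\|\mu Q^K-\pi\|_{\tv}&\le2\|\mu Q^{jn}-\pi\|_{\tv}+2\|\pi Q^r-\pi\|_{\tv}\\
&\le\big(\|f_j\|_2^2-1\big)^{1/2}+\big(\|L_{rh}\|_2^2-1\big)^{1/2}.
\end{align*}
The square of the right side is $\lesssim(2/3)^j\eta_\chi^2+\omega$. To finish, note that $j\ge T/(2\CL)-1$ and $\log(3/2)>2/5$.
\end{proof}

\section{Prior Error and Score Estimation Error}\label{app:score}

The algorithm uses the kernel $\wh Q$ with drift $b+v$, where $v=\wh s-\nabla\log q$. We normalize this error by setting
\[
N(x)=1+\frac{|x|}{\sqrt{\CL}},\qquad w=\frac{|v|}{2B\sqrt{\CL}\,N^{d+1}}.
\]
Assumption~\ref{a:bdd} and $\CL\ge1$ give $0\le w\le1$. By~\eqref{eq:herbst}, each moment of $N$ under $\pi$ is bounded in terms of its order and $d$.

\begin{lemma}[Drift error]\label{lem:w}
We have $\int w\dd\pi\le\min\{1,\kappa\Delta\}+c_d\CL^{d/2}\kappa\etv^k$.
\end{lemma}

\begin{proof}
Since $\wh q-q=\int\rho_k(\cdot|x')(\wh\pi_k-\pi_k)(x')\dd x'$, or $\wh q=q$ if $k=0$, we have
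\[
\int|\wh q-q|\dd x\le2\etv^k,\qquad|\nabla(\wh q-q)|\le2B\sqrt d\,\etv^k.
\]
The identity
\[
qv=(q-\wh q)\,\wh s+\nabla(\wh q-q)+\wh q\,(\wh s-\nabla\log\wh q)
\]
therefore yields
\begin{equation}\label{eq:qw}
qw\le\tfrac12|q-\wh q|+\sqrt d\,\etv^kN^{-d-1}+\wh q\,|\wh s-\nabla\log\wh q|.
\end{equation}
The three terms have Lebesgue integrals at most $\etv^k$, $c_d\CL^{d/2}\etv^k$ and $\Delta$. The claim follows from $\pi\le\kappa q$ and $w\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=4/(1-4\gamma)$, so that $\frac12+\frac1p+\frac1p+2\gamma=1$. If~\eqref{eq:step} fails, the discretization term exceeds $1/256$ and there is nothing to prove. Assume~\eqref{eq:step}.

The relative entropy between the Gaussians $Q(x,\cdot)$ and $\wh Q(x,\cdot)$ is $h|v(x)|^2/4$. Pinsker's inequality and the chain rule for relative entropy give
\begin{equation}\label{eq:pinsker}
\|\mu Q^K-\mu\wh Q^K\|_{\tv}^2\le\frac h8\sum_{\ell<K}\int|v|^2\dd(\mu Q^\ell).
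\end{equation}
Write $\ell=jn+r$ with $0\le r<n$. Since $w\le1$, we have $|v|^2\le4B^2\CL N^{2d+2}w^{2\gamma}$. By Lemma~\ref{lem:L} and H\"older's inequality,
\begin{align*}
\int|v|^2\dd(\mu Q^\ell)&=\E\big[f_j(X_0)L_{rh}|v(X_{rh})|^2\big]\\
&\le4B^2\CL\,\|f_j\|_2\,\|L_{rh}\|_p\,\|N^{2d+2}\|_p\Big(\int w\dd\pi\Big)^{2\gamma}.
\end{align*}
Here $\|L_{rh}\|_p\le2$, and $\|N^{2d+2}\|_p$ is bounded in terms of $d$ and $p$, uniformly for $p\le20$. By~\eqref{eq:chi},
\[
h\sum_{\ell<K}\|f_{\lfloor\ell/n\rfloor}\|_2\lesssim T+nh\,\eta_\chi\sum_{j\ge0}(2/3)^{j/2}\lesssim T+\CL\eta_\chi.
\]
Consequently,
\begin{equation}\label{eq:final}
\|\mu Q^K-\mu\wh Q^K\|_{\tv}^2\le C(\CL\eta_\chi+T)\CL\Big(\int w\dd\pi\Big)^{2\gamma}.
\end{equation}
Lemma~\ref{lem:w} and the subadditivity of $u\mapsto u^{2\gamma}$ bound this by the last two terms of the theorem. Lemma~\ref{lem:chi} and the triangle inequality supply the first two.
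\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assim}]
For small $c$ we have $\Lambda\ge1$, and so $\tau_k\ge\varepsilon$. Also $\tau_{k+1}^2=\Lambda\tau_k^{2\gamma}$ for $k\ge1$. If $k=0$ or $\etv^k\le\tau_k$, each term in Theorem~\ref{thm:main} is thus at most $c\tau_{k+1}^2$ times a constant depending on $d,B,\gamma$. For small $c$ this gives $\etv^{k+1}\le\tau_{k+1}$, and the result follows by induction.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:H}]
Since $|q-\wh q|\le2B\etv^k$, inequality~\eqref{eq:qw} gives
\[
w\le\min\big\{1,(B+\sqrt d)\etv^k/q\big\}+(\wh q/q)\,|\wh s-\nabla\log\wh q|.
\]
With $\sigma=1/(8B\CL)$, the first summand is at most $((B+\sqrt d)\etv^k/H)^\sigma e^{|x|^2/(4\CL)}$. By~\eqref{eq:herbst} and $w\le1$, we obtain $\int w\dd\pi\le C\min\{1,\etv^k/H\}^\sigma+\min\{1,\kappa\Delta\}$. Insert this in~\eqref{eq:final} with $\gamma=1/5$.
\end{proof}

\section{Counterexamples}\label{app:false}

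Let $\varphi$ be the standard Gaussian density on $\R$. Fix a smooth function $\Psi$ that vanishes on $(-\infty,0]$, is constant on $[3,\infty)$, and satisfies $0\le\Psi'\le3$, with $\Psi'=3$ on $[1,2]$. For $r\ge2$, put
\[
\psi_r(x)=r\Psi(x-r),\qquad b_r(x)=-x+\psi_r'(x).
\]
Then $0\le\psi_r\le9r$ and $0\le\psi_r'\le3r\mathbf 1_{[r,\infty)}$. In addition, $|b_r(x)|\le2|x|$ everywhere and $b_r\ge r$ on $[r+1,r+2]$.

\begin{lemma}[A trap in the tail]\label{lem:trap}
Let $r\to\infty$ with $h\le r^{-2}$ and $T\le r^{O(1)}$. Consider the chain $Z_{\ell+1}=Z_\ell+hb_r(Z_\ell)+\sqrt2(W_{(\ell+1)h}-W_{\ell h})$.
\begin{enumerate}[(a)]
\item Uniformly over starting points $Z_0\ge r+3$, we have $Z_K\ge r$ with probability $1-o(1)$.
\item If $Z_0\sim\varphi$, the law of $Z_K$ is within $h+r^{O(1)}e^{-r^2/4}$ of $\varphi$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cover $[0,T]$ by consecutive intervals of length $1/r$. By the reflection principle and a union bound, with probability $1-o(1)$ the oscillation of $\sqrt2W$ on each of them is at most $1/4$. On this event, $\sqrt2|W_t-W_s|\le\frac12+r|t-s|$ for $s,t\le T$.

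Suppose that $j\le K$ is the first index with $Z_j<r+1$, and let $i<j$ be the last index with $Z_i>r+2$. The drift is at least $-Z_i$ at step $i$, and at least $r$ at the steps strictly between $i$ and $j$. Thus
\[
Z_j\ge(1-h)(r+2)+rh(j-i-1)-\tfrac12-rh(j-i)=r+\tfrac32-h(2r+2)\ge r+1,
\]
which is a contradiction.

(b) Started from $\varphi$, the chain with drift $-x$ has centered Gaussian laws. Their variances increase from $1$ towards $2/(2-h)\le1+h$. By Pinsker's inequality, these laws are within $h$ of $\varphi$. They give $[r,\infty)$ mass $O(e^{-r^2/2})$, so~\eqref{eq:pinsker} with $v=\psi_r'$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Fix $\theta\in(1/2,1)$, and then fix $k$ with $2\theta^{k-1}<\min\{\alpha,1\}$. We let $a\to\infty$ and set
\[
a_j=\theta^{(j-1)/2}a,\quad\delta_j=e^{-a_j^2/4},\quad h=\delta_1^2,\quad K=\lceil a^3/h\rceil,\quad\Delta=3a\delta_1.
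\]
Thus $\delta_{j+1}=\delta_j^\theta$, and a factor $e^{O(a)}$ is $\delta_j^{o(1)}$ for $j\le k+1$. In all three cases every exact posterior will be $\varphi$. After step $k+1$, the model is continued with $\rho_j(x|x')=\varphi(x)$, constant likelihoods, exact scores and initial law $\varphi$.

\textbf{Step (I): one update.} Suppose that the $j$-th update has drift $b_{a_j}$ and starts from
\[
\pi_j^0=(1-u_j)\varphi+u_j\,\varphi(\,\cdot\mid x\ge a_j+3),\qquad u_j=\varphi([a_j+3,\infty))^{1/2}=\delta_j^{1+o(1)}.
\]
Then $\chi^2(\pi_j^0\|\varphi)=1-u_j^2\le1$. Let $A_j=[a_j,\infty)$ and $D_j=\wh\pi_j(A_j)-\varphi(A_j)$. Since $\varphi(A_j)\le\delta_j^2$, Lemma~\ref{lem:trap} gives
\[
\tfrac12u_j-\delta_j^2\le D_j\le\etv^j\le u_j+h+a^{O(1)}\delta_j.
\]
Hence
\begin{equation}\label{eq:D}
D_j=\delta_j^{1+o(1)},\qquad\etv^j=\delta_j^{1+o(1)}.
\end{equation}

\textbf{Step (II): one prediction.} Let $2\le r\le a$, and let $q$ be a smooth positive density with $q,|q'|\le1$. Suppose that, for some fixed $\zeta>1$,
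\begin{equation}\label{eq:tail}
m:=q([r,\infty))+\sup_{x\ge r}\big(q(x)+|q'(x)|\big)\le\delta_j^\zeta.
\end{equation}
Put $\wh q=qe^{\psi_r}/z$, where $z\ge1$ is the normalizing constant, and define
\[
\rho_j(x|x')=q(x)+\frac{\mathbf 1_{A_j}(x')-\varphi(A_j)}{D_j}\,\big(\wh q(x)-q(x)\big).
\]
This kernel integrates to one in $x$. It maps $\varphi$ to $q$ and $\wh\pi_j$ to $\wh q$.

We check that it is admissible for large $a$. We have $z-1\le e^{9a}m$ and $z(\wh q-q)=q(e^{\psi_r}-1)-(z-1)q$. So $z-1$, $\sup|\wh q-q|$ and $\sup|\wh q\,'-q'|$ are all at most $e^{O(a)}m=o(D_j)$. It follows that $\rho_j\le2$ and $|\partial_x\rho_j|\le2$. For $x'\in A_j$ we have $\rho_j\ge q\,(1-(z-1)/D_j)\ge0$. For $x'\notin A_j$ we have $\rho_j\ge q\,(1-e^{9a}\delta_j^2/D_j)\ge0$.

\textbf{Step (III): the model.} Take constant likelihoods, $q_1=\varphi$ and $\wh s_1=b_a$. The error of $\wh s_1$ in $L^2(\varphi)$ is at most $\Delta$. For $j=1,\dots,k$, apply Step (II) with $q=\varphi$ and $r=a_{j+1}$. Condition~\eqref{eq:tail} holds because $m=\delta_j^{2\theta+o(1)}$ and $2\theta>1$. Use the exact score $\wh s_{j+1}=(\log\wh q)'=b_{a_{j+1}}$, so that Step (I) applies to the next update.

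Assumptions~\ref{a:lip}--\ref{a:sm} now hold with $B=3$ and $\lambda=\CL=\kappa=\eta_\chi=1$, and~\eqref{eq:D} holds for $j\le k+1$. By the choice of $k$, each of $e^{-T/5}$, $h$ and $\Delta^\alpha$ is at most $\delta_k^2$ for large $a$.

\emph{Case (i).} Choose $\theta<\gamma$. The left side of~\eqref{eq:printed} is $\delta_k^{2\theta+o(1)}$. The right side is at most $\delta_k^{2\min\{\gamma,1\}+o(1)}$, which is of smaller order.

\emph{Case (ii).} Choose $\theta<2\gamma$, and start the last update from $\varphi(\,\cdot\mid x\ge a_{k+1}+3)$ instead. We may take $\eta_\chi=1/u_{k+1}=\delta_k^{-\theta+o(1)}$. By Lemma~\ref{lem:trap}(a), $\etv^{k+1}\to1$. On the other hand, $e^{-T/5}\eta_\chi^2\to0$, and the remaining terms of~\eqref{eq:printed} are at most $\delta_k^{2\min\{\gamma,1\}-\theta+o(1)}\to0$.

\emph{Case (iii).} Take $\theta=2/3$ and change the last prediction. Apply Step (II) with $r=2$ and the shifted logistic density
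\[
q(x)=\frac{e^{-x-R}}{(1+e^{-x-R})^2},\qquad e^{-R}=\delta_k^2.
\]
Here $|(\log q)'|\le1$ and $m\le\delta_k^2$, so~\eqref{eq:tail} and Assumption~\ref{a:bdd} hold with $\wh s_{k+1}=(\log\wh q)'$. Since $q(x)\ge\frac14e^{-R-|x|}$, we have $\varphi/q\le\kappa:=3e^R$. Let the last observation be an event of conditional probability $g_{k+1}=\varphi/(\kappa q)$. Then $\pi_{k+1}=\varphi$ and~\eqref{eq:kappa} holds. Start the update from $\varphi$.

The drift of this update is $b_2$, the score of the fixed density $\nu\propto\varphi e^{\psi_2}$. This score is Lipschitz. Moreover, $\nu$ satisfies a log-Sobolev inequality, since that property is preserved by bounded perturbations of the log-density~\cite[Section 5.1]{BGL}. Lemma~\ref{lem:chi}, applied to $\nu$ after centering, shows that $\etv^{k+1}\to\|\nu-\varphi\|_{\tv}>0$. But $\etv^k=\delta_k^{1+o(1)}$ and $\kappa\Delta=\delta_1^{1-2\theta^{k-1}+o(1)}$, so the right side of~\eqref{eq:printed} tends to zero.
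\end{proof}

\begin{remark}[The assimilation bound]\label{rem:assim}
The model of case (i) also contradicts~\cite[Theorem 3.15]{Ding} with its printed exponent. The construction and the lower bounds in~\eqref{eq:D} require only $h\le a^{-2}$ and $T\le a^{O(1)}$, and these parameters may vary between steps. Suppose that theorem held, and take $\varepsilon=\delta_1^{\alpha/3}$. Its score conditions are met, because the first score error is $\varepsilon^{3/\alpha+o(1)}$ and the later scores are exact. By induction, its step sizes are at most positive powers of $\delta_1$, and its terminal times are polylogarithmic in $1/\delta_1$. It would therefore give
\[
\delta_1^{\theta^k+o(1)}\le\etv^{k+1}\le\delta_1^{\alpha\gamma^k/3+o(1)}.
\]
Since $\theta<\gamma$, this is false for a sufficiently large fixed $k$.
\end{remark}

\end{document}
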